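# Kernel-Based Reinforcement Learning in Unbounded State Spaces: A Sharp Bandwidth Threshold and an Application to Portfolio Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based reinforcement learning replaces the transition law of a Markov Decision Process by Gaussian averages along one sample trajectory. Its average-cost version was first applied with stock volatility as the state, a variable that is unbounded and whose large values come in clusters. We ask whether the algorithm survives the most extreme of its $m$ observations. For clustered extremes and stationary tails of order $\exp(-|x|^\gamma)$, we determine the order of the smallest bandwidth that is consistent for all bounded, uniformly continuous costs. In one dimension, a bandwidth $b\to0$ has this property if and only if $b\,(\log m)^{3/2-1/\gamma}\to\infty$. In every dimension, such a bandwidth exists if and only if $\gamma>2/3$. Below the threshold, the algorithm can learn the worst possible strategy. In a GARCH market, the growth rate that it reports diverges like a power of $m$ for every bounded bandwidth.

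## 1 Introduction

Local averaging is attractive in reinforcement learning because it turns a Markov Decision Process (MDP) with continuous states into a finite MDP on the observed states. Ormoneit and Glynn [OG00] proposed an average-cost version with Gaussian weights on $\mathbb R^d$. They stated that it is consistent under regularity conditions deferred to another paper, and they applied it to portfolio choice with volatility as the input. This application raises a question. A volatility series contains a few crises, during which successive observations are close to each other and far from everything else. An average-cost controller may choose to stay in such a region forever, however little data it contains. *How much smoothing keeps the extreme observations from determining the solution?* We answer this question with matching upper and lower bounds. The answer has nothing to do with the condition $mb^d\to\infty$ from regression. If extremes cluster and extreme states are attractive, every polynomially decreasing bandwidth is inconsistent, and for sufficiently heavy tails so is every vanishing bandwidth.

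The closest earlier results concern discounted costs [OS02] and average costs under a minorization condition on the whole state space [OG02]. More recent guarantees for quantized average-cost learning [KY23] and for discounted learning with Gaussian kernels [Wan26] use compact state spaces. Our positive result needs neither compactness nor global minorization. On the negative side, kernel methods can extrapolate badly when some actions are missing from the data [FMP19], and online Q-learning can be unstable in infinite spaces [AFJP25]. Poorly covered transient states can also defeat average-reward learning in finite MDPs chosen as a function of the sample size [ZZC25]. In our setting the MDP is fixed, all actions are tried with equal probability, and every strategy is geometrically ergodic. Two ingredients have precedents in statistics. The interplay between the tails of a kernel and of the data is known from likelihood cross-validation [Hal87], and the gaps around extreme points of independent samples are studied in [GI10].

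Section 2 describes the algorithm and our assumptions. Section 3 explains the failure mechanism and states the main theorems. Section 4 treats portfolio choice, and Section 5 concludes. Proofs are deferred to the Appendix.

## 2 Kernel-Based Reinforcement Learning

Consider an MDP with a closed state space $\mathbb X\subset\mathbb R^d$, actions $\{1,\dots,M\}$ with $M\ge2$, transition kernels $P_a$, and a uniformly continuous cost $c(x,a)\in[0,1]$. Write $\Gamma_af(x)=\int f(y)P_a(x,dy)$, and let $\eta_\mu$ be the average cost of a strategy $\mu$. The optimal cost $\eta^*$ satisfies

$$\eta^*+h^*=\mathcal Th^*,\qquad \mathcal Tf(x)\equiv\min_a\{c(x,a)+\Gamma_af(x)\}.\tag{1}$$

The training trajectory $z_0,a_0,\dots,a_{m-1},z_m$ uses independent, uniformly distributed actions. Its states form a Markov chain with kernel $P=M^{-1}\sum_aP_a$, which we start from its stationary law $\pi$. With $K_b(z,x)=\exp(-|z-x|^2/(2b^2))$, define

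$$D_{a,b}(x)=\sum_{s:\,a_s=a}K_b(z_s,x),\qquad k_a(s,x)=\frac{\mathbb 1(a_s=a)K_b(z_s,x)}{D_{a,b}(x)},\qquad \hat\Gamma_af(x)=\sum_{s<m}k_a(s,x)f(z_{s+1}).$$

The algorithm of [OG00] solves

$$\hat\eta_m+\hat h(x)=\min_a\{c(x,a)+\hat\Gamma_a\hat h(x)\}\tag{2}$$

and returns a minimizing strategy $\hat\mu_m$. On $z_1,\dots,z_m$, this is the optimality equation of a finite *artificial MDP*. Once every action has been observed, that MDP is communicating, so a solution exists and $\hat\eta_m\in[0,1]$ is unique [Put94]. Our results hold for any choice of solution. Except in Section 4, the bandwidth $b=b_m$ is a deterministic sequence tending to zero. As in [OG00], the algorithm is called *consistent* if

$$E|\hat\eta_m-\eta^*|\to0\qquad\text{and}\qquad E|\eta_{\hat\mu_m}-\eta^*|\to0 .$$

We describe the tail of $\pi$ by a height $U$ and a length scale $g$. For $|x|\ge r_0$, let

$$g(x)=|x|^{1-\gamma},\qquad U(x)=\begin{cases}\alpha|x|^\gamma+\beta\log|x|,&0<\gamma\le1,\\ \alpha\log|x|,&\gamma=0\text{ and }d=1,\end{cases}$$

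where $\alpha>0$ and $\beta\in\mathbb R$. The radius $r_0\ge1$ is so large that $U>0$ and the radial derivative of $U$ is $\asymp1/g$. Here $\asymp$ denotes equality up to positive constant factors. For $|x|<r_0$, extend both functions continuously by constants.

**Assumption 1 (stability).** For some $\theta>0$, $\lambda<1$ and $K_0<\infty$, the function $V=e^{\theta U}$ satisfies $\Gamma_aV\le\lambda V+K_0$ for all $a$. For each compact subset of $\mathbb X$, the measures $P_a(x,\cdot)$, with $x$ in that set and $a$ arbitrary, dominate a common nonzero measure. Each map $x\mapsto P_a(x,\cdot)$ is continuous in total variation.

**Assumption 2 (tail).** The support of $\pi$ is $\mathbb X$. The part of $\mathbb X$ beyond radius $r_0$ is either $\{|x|>r_0\}$ or, for $d=1$, the half-line $(r_0,\infty)$. There $\pi$ has a density $\asymp w$, where $w\equiv g^{-d}e^{-U}$.

**Assumption 3 (clustering).** For some $\delta\in(0,1/2]$, all $a$, and all states with $|x|>2r_0$, we have $P_a(x,dy)\ge\delta g(x)^{-d}dy$ on the ball $B(x,\delta g(x))$. If $d=1$, we also require

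$$\omega(\varepsilon)\equiv\sup_{a,\ x\in\mathbb X,\ |y|>2r_0}P_a\big(x,B(y,\varepsilon g(y))\big)\to0\qquad\text{as }\varepsilon\to0 .$$

Thus $\gamma=1$ gives exponential tails, as in queues, and $\gamma=0$ gives power tails, as in GARCH models. Assumption 3 says that an extreme state is followed by a similar one with probability bounded away from zero.

The assumptions can be met for every admissible pair $(\gamma,d)$. Let $\pi$ have density proportional to $w$ on $\mathbb R^d$. With probability $1/2$, draw the next state from $\pi$. Otherwise, draw $y$ uniformly from $B(x,g(x)/4)$, and draw the next state from the posterior law of $x$ given $y$ under the prior $\pi$. The second move preserves $\pi$ and changes $U$ by $O(1)$, so the drift inequality holds for small $\theta$. This chain is even uniformly ergodic.

## 3 The "Self-Trapping" Property

Call the transition $s$ a *$\Delta$-trap* if $a_s=1$, $|z_{s+1}-z_s|\le\Delta$, and $|z_j-z_{s+1}|\ge2\Delta$ for every other $j$ with $a_j=1$. In the artificial MDP, action 1 then leads from $z_{s+1}$ back to $z_{s+1}$, except with probability at most $me^{-\Delta^2/b^2}$. Let $\operatorname{sp}\hat h$ be the difference between the largest and smallest values of $\hat h$ on $z_1,\dots,z_m$. Evaluating (2) at $z_{s+1}$ gives

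$$\hat\eta_m\le c(z_{s+1},1)+me^{-\Delta^2/b^2}\operatorname{sp}\hat h .\tag{3}$$

One observation can therefore determine the estimate, provided that the trap takes longer to leave than to reach. A trap far in the tail offers the cost

$$c_\infty\equiv\min_a\limsup_{|x|\to\infty}c(x,a),$$

where we label the actions so that action 1 attains the minimum.

Let $g_m$ be the value of $g$ at the radius where $U=\log m$. Then $g_m\asymp(\log m)^{1/\gamma-1}$ for $\gamma>0$, and $g_m=m^{1/\alpha}$ for $\gamma=0$. Informally, the widest traps have $\Delta\asymp g_m$ if $d=1$ and $\Delta\asymp g_m\log\log m$ if $d\ge2$, and reaching them takes a time polynomial in $m$. Equating $\Delta^2/b^2$ with $\log m$ suggests the critical bandwidth

$$b_m^*=\frac{g_m}{\sqrt{\log m}}\quad(d=1),\qquad\qquad b_m^*=\frac{g_m\log\log m}{\sqrt{\log m}}\quad(d\ge2).$$

The next two theorems confirm this. The positive constants $B_1$ and $B_2$ depend only on the dynamics.

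**Theorem 1** *Let Assumptions 1 and 2 hold. Suppose that $b_m/b_m^*\to\infty$ if $d=1$, or that $b_m\ge B_2b_m^*$ if $d\ge2$. Then the algorithm is consistent.*

**Theorem 2** *Let Assumptions 1–3 hold, and let $\varepsilon>0$.*

*(a) Suppose that $b_m/b_m^*\to0$ if $d=1$, or that $b_m\le B_1b_m^*$ if $d\ge2$. Then $\Pr(\hat\eta_m\le c_\infty+\varepsilon)\to1$.*

*(b) If $d=1$ and $b_m/b_m^*$ does not tend to infinity, then $\limsup_m\Pr(\hat\eta_m\le c_\infty+\varepsilon)>0$.*

Since $b_m^*\to0$ exactly when $\gamma>2/3$, we obtain a characterization.

**Corollary** *Let Assumptions 1–3 hold and let $c_\infty<\eta^*$. In every dimension, a consistent sequence $b_m\to0$ exists if and only if $\gamma>2/3$. For $d=1$ and $\gamma>0$, a sequence $b_m\to0$ is consistent if and only if $b_m(\log m)^{3/2-1/\gamma}\to\infty$.*

One might hope that a remote trap affects only the estimate $\hat\eta_m$ and the actions taken near the trap. In fact it can reverse a decision in the most frequently visited state.

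Consider a store that is either closed, in state $-1$, or open with content $x\ge0$. An open store costs $e^{-x}$ and moves to $x+\xi$ under either of two actions, closing if $x+\xi<0$. The increment $\xi$ has density $\frac23e^{-2t}$ for $t>0$ and $\frac23e^{t}$ for $t<0$, as in the waiting-time recursion of an M/M/1 queue. In state $-1$, action $a$ opens the store at $x=0$ with probability $p_a$ and otherwise leaves it closed. Let

$$p_1=\tfrac1{100},\quad c(-1,1)=\tfrac1{50},\qquad\qquad p_2=\tfrac12,\quad c(-1,2)=\tfrac12 .$$

**Theorem 3** *In this MDP, the best average cost is $7/204$ and the worst is $5/8$. If $b_m^2\log m\to\infty$, then $\hat\mu_m$ attains the best cost with probability tending to one. If $b_m^2\log m\to0$, then $\hat\mu_m$ attains the worst cost with probability tending to one, while $\hat\eta_m\to0$ in probability.*

## 4 Optimal Portfolio Choice

For their real data, Ormoneit and Glynn estimate volatility by a geometric average of past returns. The standard market model with a state of this kind is GARCH(1,1). Its log-return $R$ and variance $X$ obey

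$$R_{t+1}=\bar r+\sqrt{X_t}\,Z_{t+1},\qquad X_{t+1}=\psi_0+(\psi_1+\psi_2Z_{t+1}^2)X_t,$$

where the $Z_t$ are independent standard normal variables, $\psi_i>0$, and $\psi_1+\psi_2<1$. Let $\alpha>1$ solve $E(\psi_1+\psi_2Z^2)^\alpha=1$. The Kesten–Goldie theorem [Kes73, Gol91] states that $u^\alpha\pi((u,\infty))$ has a finite positive limit as $u\to\infty$.

An investor with logarithmic utility holds a fraction $a\in\{0,0.1,\dots,1\}$ of her wealth in the stock. Her expected cost is unknown, so we let her estimate it with the same weights as the transitions. That is, with $z_s=X_s$, she replaces $c$ in (2) by

$$\hat c(x,a)=\sum_sk_a(s,x)\,\ell_s,\qquad \ell_s=-\log\big(1+a_s(e^{R_{s+1}}-1)\big).$$

The number $-\hat\eta_m$ is her estimate of the optimal growth rate per period. The true optimal rate is at most $E|R|<\infty$.

**Theorem 4** *For every $\bar r$ and every bounded bandwidth sequence, including a constant one, $-\hat\eta_m$ is of exact order $m^{1/(2\alpha)}$ in probability. That is, for each $\varepsilon>0$ there is a $C$ such that*

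$$\liminf_{m\to\infty}\ \Pr\Big(C^{-1}m^{1/(2\alpha)}\le-\hat\eta_m\le Cm^{1/(2\alpha)}\Big)\ge1-\varepsilon .$$

In effect, the artificial MDP lets the investor repeat a profitable day from one of the largest crises in her sample. A longer sample contains larger crises and makes the estimate worse. The theorem concerns the reported growth rate, and it makes no claim about the out-of-sample returns in [OG00].

## 5 Conclusions

When extremes cluster, the bandwidth of average-cost kernel-based reinforcement learning is governed by the gaps between the largest observations. We found the threshold exactly in one dimension and up to a constant factor in higher dimensions. It shrinks only polylogarithmically, and for tail exponents $\gamma\le2/3$ it does not shrink at all.

Our general lower bound concerns the estimated cost. We proved failure of the learned strategy only for the example of Theorem 3, and we have not characterized the MDPs in which it occurs. Also open are the critical constant for $d\ge2$ and the threshold for chains whose extremes do not cluster.

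## Appendix: Proofs

Throughout, $L=\log m$, and "whp" means with probability tending to one. The constant $C$ depends only on the dynamics and may change from line to line. Subscripts indicate further dependence.

### A.1 Preliminaries

By Jensen's inequality, we may decrease $\theta$ so that $\theta\le1/8$ and both $V$ and $V^2$ satisfy the drift inequality, with new constants $\lambda$ and $K_0$. Put $\lambda'=(1+\lambda)/2$. For $Y\in\{V,V^2\}$, let $\|f\|_Y=\sup|f|/Y$. Let $\Gamma_\sigma$ be the transition operator of a randomized stationary strategy $\sigma$.

We use Harris's theorem in the form of [HM11]. A drift inequality for $Y$ and a minorization on a sufficiently large sublevel set of $Y$ give a unique invariant law $\pi_\sigma$. They also imply that $\Gamma_\sigma$ contracts functions modulo constants by a factor $\varrho<1$, in a norm equivalent to the one induced by $\|\cdot\|_Y$. The norm and $\varrho$ depend only on the constants in the two conditions. Hence, uniformly in $\sigma$,

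$$\pi_\sigma Y\le C,\qquad\|\Gamma_\sigma^kf-\pi_\sigma f\|_Y\le C\varrho^k\|f\|_Y,\tag{4}$$

and in particular

$$P^k(x,B)\le\pi(B)+C\varrho^k\,V(x)/\inf_BV.\tag{5}$$

At each point, $\mathcal Tf-\mathcal Tf'$ lies between the smallest and largest of the values $\Gamma_a(f-f')$. It therefore equals $\Gamma_\sigma(f-f')$ for some $\sigma$. Thus $\mathcal T$ is also a contraction modulo constants, and (1) has a solution with $\|h^*\|_V<\infty$.

Assumption 2 gives $\pi(u\le U\le u+1)\asymp u^{d-1}e^{-u}$ for large $u$. So whp every observation satisfies $U\le L+d\log L$.

**Lemma 1** *Let $\xi_s$ indicate an event that depends, in the same way for each $s$, on $(z_s,a_s,\dots,a_{s+n-1},z_{s+n})$ and on an independent random coin attached to $s$. Suppose that, for some $v>0$,*

$$\Pr(\xi_0=1\mid z_0=x)\le V(x)/v\quad\text{for all }x,\qquad E[V(z_n)\mid\xi_0=1]\le Cv .$$

*Then $N=\sum_{s\le m-n}\xi_s$ satisfies $\operatorname{Var}N\le Cn\,EN$.*

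*Proof.* Covariances at lags up to $n$ are at most $E\xi_0$. Put $\varphi(x)=\Pr(\xi_0=1\mid z_0=x)$. By (4), the covariance at lag $n+k$ is $E[\xi_0(P^k\varphi(z_n)-\pi\varphi)]\le C\varrho^kE\xi_0$. ∎

For the rest of this subsection, let $\gamma>0$. Take a grid of cubes of side $L^{-1/\gamma-3}$, and call a cube a *cell* if it meets $\Omega=\{x\in\mathbb X:U\le2L\}$. There are at most $L^q$ cells, for a constant $q$. When $z$ or $x$ moves within a cell, $V(z)$ and $K_\rho(z,x)$ change by a factor $1+o(1)$, uniformly in $\rho\in[1/L,1]$.

Suppose that random variables $N_Q$, indexed by cells, satisfy $\operatorname{Var}N_Q\le Cm\pi(Q)$. Chebyshev's inequality and a union bound give, whp,

$$|N_Q-EN_Q|\le m\pi(Q)/L+L^{q+2}\qquad\text{for all }Q.\tag{6}$$

By Lemma 1, this applies to the number of $s$ with $z_s\in Q$ and $a_s=a$. Hence whp, uniformly in $x\in\Omega$ and $\rho\in[1/L,1]$,

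$$D_{a,\rho}(x)=(1+o(1))I_\rho(x)+O(L^{2q+2}),\qquad I_\rho(x)\equiv\frac mM\int K_\rho(z,x)\,\pi(dz).\tag{7}$$

The functions $U$ and $\log w$ are Lipschitz. Moreover, $\pi(B(x,1))\le Cw(x)$ for all $x$, and $\pi(B(x,\varepsilon))\ge w(x)/C_\varepsilon$ for $x\in\mathbb X$. It follows that $I_\rho\le Cmw$ everywhere, and that $I_\rho(x)\asymp m\rho^dw(x)$ for states with $|x|\ge2r_0$. It also follows that, for all $x\in\mathbb X$,

$$\int_{|z-x|>2\varepsilon}K_b(z,x)e^{C|z-x|}\pi(dz)\le Ce^{-3\varepsilon^2/(2b^2)}w(x)\le C_\varepsilon e^{-\varepsilon^2/b^2}\int K_b(z,x)\pi(dz).\tag{8}$$

Define the *dense region* $\mathbb D=\{x\in\mathbb X:U\le L-J\log L\}$. We choose the constant $J$ so large that $m\pi(Q)\ge L^{2q+3}$ for each cell within distance $1/2$ of $\mathbb D\cap\{|x|\ge2r_0\}$. Finally, $D_{a,b}\le D_{a,1}$ and (7) give, whp,

$$D_{a,b}(x)\le L^C\qquad\text{for }x\in\Omega\text{ with }U(x)\ge L-(J+1)\log L.\tag{9}$$

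### A.2 Proof of Theorem 1

Take $B_2\ge1$. The hypotheses then force $\gamma>0$ and, for large $m$, $b\ge L^{-1/2}$.

**Step 1: drift in the dense region.** On any fixed compact subset of $\mathbb X$, integrating over $B(x,1/2)$ shows that $I_b(x)$ is at least a constant times $me^{-1/(8b^2)}\ge m^{7/8}$. Together with the choice of $J$, this gives $I_b\ge L^{2q+3}/C$ on $\mathbb D$. By (7), $D_{a,b}=(1+o(1))I_b$ there.

Let $V_Q$ be the value of $V$ at the center of $Q$. The martingale

$$V_Q^{-1}\sum_s\mathbb 1(z_s\in Q,a_s=a)\big(V(z_{s+1})-\Gamma_aV(z_s)\big)$$

has variance at most $Cm\pi(Q)$, by the drift inequality for $V^2$. So (6) gives, whp,

$$\sum_{s:\,z_s\in Q,\ a_s=a}V(z_{s+1})\le\big((\lambda+o(1))V_Q+K_0\big)\frac{m\pi(Q)}M+CL^{q+2}V_Q .$$

Multiply by the kernel, sum over $Q$, and divide by $D_{a,b}(x)$. The last term contributes $o(V(x))$, because $K_b(z,x)V(z)\le CV(x)$. By (8), the kernel average of $V$ under $\pi$ is at most $(1+o(1))V(x)$. Hence, whp,

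$$\hat\Gamma_aV\le\lambda'V+K_0\qquad\text{on }\mathbb D.\tag{10}$$

**Step 2: escape from the tail.** Put $v=e^{\theta(L-J\log L)}=m^{\theta-o(1)}$. We claim that the following holds whp for some $n\le C\log L$. From any observed state outside $\mathbb D$, and under any strategy, the artificial chain enters $\{V\le v/2\}$ within $n$ steps with probability at least $m^{-\theta/2}$.

Call transition $s$ a *descent* if $V(z_{s+1})\le\lambda'V(z_s)$. By Markov's inequality, this has conditional probability at least $1/C$ under each action, once $z_s$ lies outside a fixed compact set.

Let $d\ge2$. By Lemma 1 and (6), whp every cell meeting $\{U=L-(J+1)\log L\}$ contains the start of a descent for each action. These descents end in $\{V\le v/2\}$. Every observed state outside $\mathbb D$ is within distance $Cg_m\log L$ of such a cell. By (9), the corresponding weight is at least $L^{-C}\exp(-CL(b_m^*/b)^2)$. For large $B_2$, this proves the claim with $n=1$.

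Let $d=1$, and call $L-U(x)$ the *depth* of $x$. Fix a large integer $T$. For each integer $t\in[T,(J+1)\log L]$ and each tail of $\mathbb X$, divide the points of depth in $[t,t+1)$ into $\lceil e^{t/3}\rceil$ equal intervals. The expected number of descents with a given action from one interval is at least $e^{2t/3}/C$. By Lemma 1, there is no such descent with probability at most $Ce^{-2t/3}$. So, except with probability $Ce^{-T/3}$, every interval has a descent for every action and no observation has depth below $-T$.

From a state of depth less than $T$, use a descent starting at depth in $[T,T+1)$. Its start is at distance at most $CTg_m$. From a state of depth $t\ge T$, use a descent starting in the same interval, at distance at most $Cg_me^{-t/3}$. For large $T$, each move of the second kind increases the depth by at least $\log(1/\lambda')/(2\theta)$.

Whatever actions are chosen, this route reaches $\{V\le v/2\}$ in at most $C\log L$ moves, and its squared distances sum to at most $C_Tg_m^2$. By (9), its probability is at least

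$$\exp\big(-C\log^2L-C_Tg_m^2/b^2\big)=m^{-o(1)} .$$

Since $T$ is arbitrary, the claim follows.

**Step 3: a bound on $\hat h$.** Fix a nonempty sublevel set $\mathbb K$ of $V$ outside which $\lambda'V+K_0\le V-1$. Let $W=\min(V,v)$. From $\mathbb D\setminus\mathbb K$, one artificial step decreases $W$ by at least one in expectation, by (10). From outside $\mathbb D$, run the chain for $n$ steps or until it enters $\{V\le v/2\}\supset\mathbb K$. This decreases $W$ by at least $m^{-\theta/2}v/2\ge n$ in expectation. By optional stopping, the expected time to reach $\mathbb K$ from an observed state $x$ is at most $W(x)$.

Normalize $\hat h(x_0)=h^*(x_0)=0$ at some $x_0\in\mathbb K$, and put $H=1+\sup_{\mathbb K}|\hat h|$. Iterating (2) under $\hat\mu_m$ until $\mathbb K$ is reached gives $|\hat h|\le H+W$ on $z_1,\dots,z_m$. Also $\hat\Gamma_aW\le CV$ on all of $\mathbb X$, by (10) on $\mathbb D$ and because $v\le V$ elsewhere. Therefore

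$$\hat\Gamma_a|\hat h|\le CHV,\qquad|\hat h|\le CHV\qquad\text{on }\mathbb X.\tag{11}$$

**Step 4: comparison of the operators.** We show that, in probability and uniformly for $x$ in any compact subset of $\mathbb X$,

$$H^{-1}\big(\hat\Gamma_a\hat h(x)-\Gamma_a\hat h(x)\big)\to0.\tag{12}$$

The weights $k_a(s,\cdot)$ change by a factor $1+o(1)$ within a cell, and $c$ is uniformly continuous. By (2) and (11), we thus have $\hat h/H=f+o(1)V$ on the cells. Here $f$ is constant on each cell, vanishes outside the cells, and satisfies $|f|\le CV$. Since $\Gamma_a(V\mathbb 1_{\Omega^c})\to0$ uniformly on compact sets, it suffices to show $\hat\Gamma_af-\Gamma_af\to0$ uniformly over all such $f$.

The functions $\Gamma_af$ are equicontinuous on compact sets. This follows from continuity in total variation, the Cauchy–Schwarz inequality, and the bound on $\Gamma_aV^2$. Furthermore,

$$\sum_{s:\,|z_s-x|>2\varepsilon}k_a(s,x)V(z_s)\le O(1)\,e^{-3\varepsilon^2/(2b^2)}\,\frac1m\sum_sV(z_s)\to0$$

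for each fixed $\varepsilon$. Hence $\sum_sk_a(s,x)\Gamma_af(z_s)-\Gamma_af(x)\to0$.

It remains to bound $\sum_sk_a(s,x)(f(z_{s+1})-\Gamma_af(z_s))$. Replace $z_s$ in the numerator of each weight by the center of its cell. By (10) and the last display, this changes the sum by $o(1)$. The resulting sum has absolute value at most

$$\frac{\max|f|}{D_{a,b}(x)}\sum_{Q,Q'}\Big|\sum_s\mathbb 1(z_s\in Q,a_s=a)\big(\mathbb 1(z_{s+1}\in Q')-P_a(z_s,Q')\big)\Big| .$$

Each inner sum is a martingale with variance at most $m$, and $\max|f|\le Cm^{2\theta}\le Cm^{1/4}$. The expression is therefore $O(m^{1/4-7/8+1/2}L^{2q})=o(1)$ in probability. This proves (12).

**Step 5: conclusion.** Let $e=\mathcal T\hat h-\hat h-\hat\eta_m$. By (11) and (12), $\|e\|_{V^2}/H\to0$ in probability. The function $u=\hat h-h^*$ satisfies $e=\Gamma_\sigma u-u+\eta^*-\hat\eta_m$ for some $\sigma$. Consequently,

$$\eta^*-\hat\eta_m=\pi_\sigma e,\qquad u-\pi_\sigma u=-\sum_{k\ge0}\Gamma_\sigma^k(e-\pi_\sigma e).$$

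Using (4) and $u(x_0)=0$, we get $|\hat\eta_m-\eta^*|+\|u\|_{V^2}\le C\|e\|_{V^2}$. Since $H\le C+C\|u\|_{V^2}$, it follows that $H\le C$ whp. Hence $\hat\eta_m\to\eta^*$ and $\|u\|_{V^2}\to0$ in probability. By (12), also $\hat\Gamma_a\hat h\to\Gamma_ah^*$ uniformly on compact sets.

Now put $G(x,a)=c(x,a)+\Gamma_ah^*(x)-h^*(x)-\eta^*$, so that $0\le G\le CV$. We have shown that $G(x,\hat\mu_m(x))\to0$ uniformly on compact sets. As $\pi_{\hat\mu_m}V^2\le C$,

$$\eta_{\hat\mu_m}-\eta^*=\int G(x,\hat\mu_m(x))\,\pi_{\hat\mu_m}(dx)\to0$$

in probability. Both errors are bounded, so they also converge in mean. ∎

### A.3 Proof of Theorem 2

We first bound the span in (3), and then show that traps exist.

**Lemma 2** *Under Assumptions 1–3, for each $\varepsilon>0$, whp*

$$\log(1+\operatorname{sp}\hat h)\le C_\varepsilon L+\varepsilon g_m^2/b^2 .$$

*For $\gamma=0$, this holds for every bounded bandwidth sequence, simultaneously for all costs with values in $[0,1]$.*

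*Proof.* Let $u=\max_{1\le s\le m}\hat h(z_s)-\hat h$. By (2), $\hat\Gamma_au\le u+1$ for every $a$. Suppose that some action leads from an artificial state $x$ into a set with probability at least $p$. Then that set contains an artificial state $y$ with $1+u(y)\le(2/p)(1+u(x))$. We call this a move of *price* $\log(2/p)$. It suffices to bound the total price of moving from a zero of $u$ to an arbitrary $z_s$.

The simplest move is to *replay* transition $j$, that is, to go from $x$ to $z_{j+1}$ with action $a_j$. Its price is at most

$$|x-z_j|^2/(2b^2)+\log(2D_{a_j,b}(x)),\qquad\text{where }D_{a_j,b}\le m .$$

We also need a bound on excursions. If $v$ is large, then $PV\le\lambda'V$ on $\{V>v\}$, and so

$$\Pr\big(V(z_i)>v\text{ for }0\le i\le n\big)\le(\lambda')^n\,\pi(V\mathbb 1_{V>v})/v.\tag{13}$$

*The case $\gamma=0$.* Whp $z_0$ and $z_m$ lie in $[-L,L]$ and, by (13), no excursion from this interval lasts longer than $CL$. From the zero of $u$, replay the trajectory until it is in the interval. Then replay transitions $j,\dots,s-1$, where $j<s$ is the last index with $|z_j|\le L$. The total price is at most $CL^2(1+b^{-2})=o(g_m^2/b^2)$.

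*The case $\gamma>0$.* We may assume $\varepsilon\le\delta/20$. Whp the following three kinds of moves are available.

(i) *Outside $\mathbb D$.* We have $z_0,z_m\in\mathbb D$. For excursions from $\mathbb D$, the right side of (13) is at most $(\lambda')^nL^C/m$, so none lasts longer than $\sqrt L$. By (9), replaying an excursion from one of its own states has price $O(\sqrt L\log L)$.

(ii) *Within radius $8r_0$.* Cover this part of $\mathbb X$ by finitely many balls of radius $\varepsilon/2$ with centers in $\mathbb X$. By (4) and the ergodic theorem, there is an $n_\varepsilon$ such that each ordered pair of balls is joined by a segment of $n_\varepsilon$ observed transitions. Replaying this segment takes us from any state in the region to within $\varepsilon$ of any target in it. The price is at most $\varepsilon^2/b^2+C_\varepsilon L$.

(iii) *Steering.* Let $x\in\mathbb D$, $|x|\ge4r_0$, and $|y-x|\le\delta g(x)/2$. We claim that we can move from $x$ into $B(y,\varepsilon g(y))$ at price $C_\varepsilon+(Lb)^{-2}$.

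To see this, fix a finite $\varepsilon/4$-net of $B(0,\delta/2)$. For a cell $Q$ and a net point $e$, count the $s$ with

$$z_s\in Q,\qquad a_s=1,\qquad|z_{s+1}-z_s-g(z_s)e|\le\varepsilon g(z_s)/4 .$$

By Assumption 3, Lemma 1 and (6), this count is at least $m\pi(Q)/C_\varepsilon$ for all $e$ and all cells within distance $1/2$ of such an $x$. Take $e$ nearest to $(y-x)/g(x)$, and put $\rho=\max(b,1/L)=o(1)$. The cells inside $B(x,\rho)$ supply at least $m\rho^dw(x)/C_\varepsilon$ transitions into $B(y,\varepsilon g(y))$, each with kernel value at least $e^{-\rho^2/(2b^2)}$. By (7), $D_{1,b}(x)\le D_{1,\rho}(x)\le Cm\rho^dw(x)$. The claim follows.

We now combine the moves. From the zero of $u$, enter $\mathbb D$ by (i). Steer radially inward, with steps $\delta g/4$, until the radius is at most $8r_0$. Each step reduces $U$ by at least $1/C$, so $O(L)$ steps suffice.

Let $j<s$ be the last index with $z_j\in\mathbb D$. Starting at $y_0=z_j$, define waypoints $y_{i+1}=y_i-\frac\delta4g(y_i)y_i/|y_i|$ until the radius is at most $8r_0$. There are $O(L)$ of them. Approach the last waypoint by (ii), and steer through the others in reverse order. This is possible because each $x\in B(y_{i+1},\varepsilon g(y_{i+1}))$ satisfies $4r_0\le|x|\le|y_i|$ and $|y_i-x|\le\delta g(x)/2$. We arrive within $\varepsilon g_m$ of $z_j$, and we replay transitions $j,\dots,s-1$.

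The total price is at most $C_\varepsilon L+(2\varepsilon^2+C/L)g_m^2/b^2$, which proves the lemma. ∎

By (3) and Lemma 2, a $\Delta$-trap with $U(z_{s+1})\ge L/2$ gives, outside an event of vanishing probability,

$$\hat\eta_m\le c_\infty+o(1)+\exp\big(C_\varepsilon L+(\varepsilon g_m^2-\Delta^2)/b^2\big).\tag{14}$$

We construct traps in two ways. In both, we count *candidates* and remove those *spoiled* by another nearby observation. To *thin* candidates means to reject some with an independent coin, so that their conditional probability given $z_s$ takes a prescribed smaller value.

**Narrow traps: part (a) for $d=1$.** Fix a small $\kappa>0$ and a large $T$. The constants $C$ below depend on neither. Put

$$S=\{L-T\le U\le L\},\qquad\Delta(x)=\kappa g(x)e^{U(x)-L},\qquad\varphi(x)=\delta\kappa M^{-2}e^{U(x)-L}.$$

Call $s\le m-2$ a candidate if $z_s\in S$, $a_s=1$, $a_{s+1}=2$, and $|z_{s+1}-z_s|\le\Delta(z_s)$. Given $z_s\in S$, this has probability at least $2\varphi(z_s)$. Thin it to $\varphi(z_s)$. The number $N$ of candidates then satisfies

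$$EN\asymp\kappa\int_Sdx/g(x)\asymp\kappa T .$$

Lemma 1, with $v=e^{\theta L}$, gives $\operatorname{Var}N\le C\,EN$.

A candidate is spoiled if $|z_j-z_s|\le3\Delta(z_s)$ for some $j\notin\{s,s+1\}$. An unspoiled candidate is a $\Delta(z_s)$-trap. Suppose that $L-T-1\le U(x)\le L+1$, and start the chain, with any first action, at a point where $V\le CV(x)$. By (5) and Assumption 3, the expected number of visits to $B=B(x,C\Delta(x))$ in the next $m$ steps is at most

$$m\pi(B)+\sum_{k\ge1}\min\{\omega(C\kappa),C\varrho^k\}\le C\kappa+C\sqrt{\omega(C\kappa)}\equiv\chi(\kappa).$$

Applied at time $s+1$, this bounds the expected number of candidates spoiled by a later observation by $\chi(\kappa)EN$.

If an earlier observation $z_j$ spoils $s$, then $|U(z_j)-U(z_s)|\le1$, $z_s\in B(z_j,C\Delta(z_j))$, and $\varphi(z_s)\le C\varphi(z_j)$. Applying the visit bound at time $j$, the expected number of such pairs is at most

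$$C\chi(\kappa)\,m\int_{L-T-1\le U\le L+1}\varphi\,d\pi\le C\chi(\kappa)EN .$$

By the inequalities of Chebyshev and Markov, an unspoiled candidate exists except with probability $C/(\kappa T)+C\chi(\kappa)$. This can be made arbitrarily small by choosing first $\kappa$ and then $T$. The trap has $\Delta\ge g_m/C_{\kappa,T}$. Choose $\varepsilon<C_{\kappa,T}^{-2}$ in (14). Since $L=o(g_m^2/b^2)$, the exponential tends to zero.

**Wide traps: part (a) for $d\ge2$, and part (b).** We may assume $\gamma>0$, because for $\gamma=0$ part (b) follows from the case just proved. Let $16\le n\le\log L$ and $S=\{L\le U\le L+1\}$. Call $s$ a candidate if $z_s\in S$ and the next $2n+2$ transitions satisfy these conditions:

- Each has length at most $\delta g_m/2$.
- Each of the first $n+1$ increases the radius by between $\delta g_m/8$ and $\delta g_m/4$.
- Each of the last $n+1$ decreases the radius by between $\delta g_m/4$ and $\delta g_m/3$.
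- Transition $s+n$ uses action 1, and all the others use action 2.

Along such a path, $g=(1+o(1))g_m$. By Assumption 3, the conditional probability of a candidate is at least $p^n$, for a constant $p\in(0,1)$. Thin it to $p^n$. The path ends at a radius no larger than $|z_s|$, so Lemma 1 applies with $v=e^{\theta L}$ and gives

$$EN\asymp L^{d-1}p^n,\qquad\operatorname{Var}N\le Cn\,EN .$$

Put $\Delta=n\delta g_m/32$. The candidate is spoiled if some $z_j$ with $j<s$ or $j\ge s+2n+2$ lies in $B=B(z_{s+n+1},2\Delta)$. Otherwise, transition $s+n$ is a $\Delta$-trap. The ball $B$ lies within distance $Cng_m$ of $z_s$ and inside $S'=\{L+n/C\le U\le L+Cn\}$.

Given a candidate, (5) bounds the expected number of later visits to $B$ by $Cn^de^{-n/C}$. For earlier visits, note that the expected number of $j$ with $z_j\in S'$ is at most $CL^{d-1}e^{-n/C}$. Given such a $z_j$, (5) bounds the expected number of subsequent visits to $S\cap B(z_j,Cng_m)$ by

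$$Cn^d+\sum_k\min\{1,Ce^{Cn}\varrho^k\}\le Cn^d .$$

Each of these visits starts a candidate with probability $p^n$. Hence the number $N'$ of spoiled candidates satisfies

$$EN'\le Cn^de^{-n/C}EN.$$

For $d\ge2$, take $n=\lfloor\zeta\log L\rfloor$, with $\zeta\in(0,1)$ so small that $p^n\ge L^{-1/2}$. Whp $N\ge EN/2>N'$, so there is a trap with $\Delta\ge g_m(\log L)/C$. In (14) with $\varepsilon=1$, the exponential tends to zero if $b\le B_1b_m^*$ and $B_1$ is small enough.

For $d=1$, pass to a subsequence on which $b/b_m^*$ is bounded, so that $L=O(g_m^2/b^2)$. Fix $n$ so large that $EN'\le EN/2$ and the exponential in (14), with $\varepsilon=1$, tends to zero. By the Cauchy–Schwarz inequality, $\Pr(N>N')\ge(EN)^2/(4E[N^2])\ge1/C_n$. This proves (b). ∎

### A.4 Proof of Theorem 3

Direct integration shows that the measure $p^{-1}\delta_{-1}+\delta_0+e^{-x}\mathbb 1(x>0)\,dx$ is invariant when the opening probability is $p$. Using action $a$ in state $-1$ therefore has average cost

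$$\frac{c(-1,a)+\frac32p_a}{1+2p_a},$$

which is $7/204$ for $a=1$ and $5/8$ for $a=2$.

The invariant measure also verifies Assumption 2 with $\gamma=\alpha=1$ and $\beta=0$, so $b_m^*=L^{-1/2}$. The drift inequality follows from $Ee^{\theta\xi}=2/(2+\theta-\theta^2)<1$ for $0<\theta<1$. Transitions into $-1$ give the minorization. The remaining conditions hold because $\xi$ has a bounded, positive, continuous density. Theorem 1 now gives the first assertion.

If $b^2L\to0$, then $\hat\eta_m\to0$ by Theorem 2, since $c\ge0$ and $c_\infty=0$. At $x=-1$, the transitions that start elsewhere have total weight at most $me^{-1/(2b^2)}$. By Lemma 2 with $\varepsilon=1/4$, this weight times $\operatorname{sp}\hat h$ tends to zero. With $\Theta=\hat h(0)-\hat h(-1)$, equation (2) at $-1$ thus reads

$$\hat\eta_m=\min_a\{c(-1,a)+\hat p_a\Theta+o(1)\},$$

where $\hat p_a\to p_a$ by the ergodic theorem. Solving for $\Theta$ gives $\Theta\to\max_a\{-c(-1,a)/p_a\}=-1$. The expression in braces then tends to $1/100$ for $a=1$ and to $0$ for $a=2$. So $\hat\mu_m(-1)=2$ whp. ∎

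### A.5 Proof of Theorem 4

We first check Assumptions 1–3 with $\gamma=0$ and $\mathbb X=[\psi_0/(1-\psi_1),\infty)$. Write $A=\psi_1+\psi_2Z^2$. The drift inequality holds with $\theta=1/\alpha$, since $EA<1$. The variable $A$ has a positive continuous density on $(\psi_1,\infty)$, an interval that contains 1. This gives the minorization, the continuity in total variation, and the first part of Assumption 3. The second part holds because $\log A$ has a density.

The first part of Assumption 3 bounds the stationary density at a large $y$ from below by $\pi([y,(1+\delta)y])/(Cy)$. By the Kesten–Goldie theorem, this is at least $y^{-1-\alpha}/C$.

For the upper bound, let $\nu(dt)=e^{\alpha t}\Pr(\log X\in dt)$. By the same theorem, $\nu$ has uniformly bounded mass on unit intervals. Let $F(t)$ be $e^{\alpha t}$ times the density of $\log A$. Its support is bounded below, it has a single inverse square-root singularity, and it decays faster than exponentially. Hence $\sum_{k\in\mathbb Z}\|F\|_{L^{3/2}[k,k+1]}<\infty$.

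By stationarity, $\nu$ equals, up to bounded factors, the image of $\nu*F$ under $t\mapsto\log(\psi_0+e^t)$. On a half-line containing the support of $\nu*F$, this map is bi-Lipschitz and moves points a bounded distance. Three applications of Young's inequality show that the density of $\nu$ is uniformly bounded on unit intervals in $L^{3/2}$, then in $L^3$, and then in $L^\infty$. Assumption 2 follows.

Now let $R^*=\max_{1\le s\le m}|R_s|$. Conditioning on $Z$ gives $\Pr(|R|>u)\le Cu^{-2\alpha}$, so $R^*=O(m^{1/(2\alpha)})$ in probability. Since $|\ell_s|\le|R_{s+1}|$, we have $-\hat\eta_m\le R^*$. This is the upper bound.

For the lower bound, use the narrow traps of Section A.3, with full investment as action 1 and any other fraction as action 2. The signs of the $Z_t$ are independent of all states and actions. We may therefore spend the spare factor 2 in the thinning on the requirement $Z_{s+1}>0$. For a candidate with $\kappa$ small,

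$$\psi_1+\psi_2Z_{s+1}^2\ge1-\kappa-o(1)>\psi_1+\psi_2,$$

and so $Z_{s+1}>1$. With probability at least $1-\varepsilon$, there is thus a trap for which both $\Delta$ and $z_s$ are at least $m^{1/\alpha}/C_\varepsilon$, and for which $\ell_s\le-\bar r-\sqrt{z_s}$.

Apply (3) and Lemma 2 to the rescaled cost $(\hat c+R^*)/(2R^*)\in[0,1]$. Because $b$ is bounded, the error term is smaller than any power of $1/m$. The same holds for $\hat c(z_{s+1},1)-\ell_s$. Hence

$$-\hat\eta_m\ge\bar r+\sqrt{z_s}-o(1),$$

which is the lower bound. ∎
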